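# Almost every sensor makes long-run POMDP planning computable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Itoh and Nakamura proposed treating imprecision in the parameters of a partially observable Markov decision process (POMDP) as a computational resource. This study shows that the resource is strong enough to remove undecidability. We allow an arbitrary, exactly specified transition function and any observation set with at least two symbols. First, we give one algorithm that, for Lebesgue-almost every observation function, finds a finite controller that is $\delta$-optimal for the long-run average reward and for all discount factors above a computed threshold. No mixing, revelation or rank condition is assumed, so one noisy bit suffices for any number of states. Second, if the observation probabilities are specified by intervals, however narrow, the algorithm always finds a time-invariant model within the intervals together with such a controller. The proofs rest on a Bellman residual bound that holds without discounting, and on an algebraic lemma showing that a generic sensor distinguishes any two disjoint bundles of sufficiently long state paths.

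*Keywords:* POMDP; Probability interval; E-admissibility; Long-run average reward; Decidability

## 1. Introduction

POMDPs are the standard model of an agent that acts without seeing the state of its environment. In the tiger problem [16], for example, the agent listens at two doors and hears the tiger on the correct side with probability 0.85. The rules about doors and tigers are exact, but the number 0.85 is not. A designer would be equally content with a policy computed for 0.849.

Itoh and Nakamura [15] developed this observation into *POMDPs with imprecise parameters* (POMDPIPs). Their thesis was that a planner can save computation by choosing, among the admissible parameter values, those that are convenient. They supported it experimentally, in part with an algorithm that varies only the observation probabilities. Their error bound, however, becomes uninformative as the discount factor approaches 1.

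That limit is where POMDPs are hardest. No algorithm approximates the optimal long-run average reward, or the optimal probability of reaching a goal [10,18]. It is therefore natural to ask whether this impossibility depends on the parameters being exact.

We show that it does, and that freedom in the sensor alone is enough. For any transition function, near-optimal long-run planning is computable for almost every sensor (Theorem 2). Moreover, every POMDPIP with an imprecise sensor can be solved (Theorem 3).

The difficulty is to obtain upper bounds on the value, since lower bounds come from enumerating controllers [8]. Our upper bound is a finite-horizon value for a slightly sharper sensor. A near-optimal policy may make progress only through events of uncomputably small probability. We show that the extra information in the sharper sensor lets such events be replaced by events whose probability has a computable lower bound.

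Earlier approximation algorithms require structure in the model. They cover ergodic blind models [6], models with a Doeblin condition [7], models in which the state is revealed with positive probability [2,4], and posterior-deterministic models [11]. Our sensors have only positive entries, so no observation ever rules out a state, and our transitions need not mix. The observability condition of [14] gives fast finite-horizon planning, but requires at least as many observations as states.

That noise can restore decidability is known for hybrid systems [3,13]. On the other hand, ignoring the numerical transition probabilities does not restore it for probabilistic automata [12]. Bounding a value by giving the agent more information is a classical device [5,22]. Our algebraic lemma is related in spirit to generic identifiability of hidden Markov models [1]. Our scaling lemma adapts the use of factorization forests [20] by Colcombet and Daviaud [9].

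Sections 2 and 3 define the problems. Section 4 gives the algorithm, Section 5 analyzes it, and Section 6 concludes. The longer proofs are in the appendices.

## 2. POMDPs

### 2.1. Definition

A POMDP is a tuple $(S,A,\Theta,T,O,R,p_0)$, where

- $S$, $A$ and $\Theta$ are finite sets of states, actions and observations, with $n:=|S|$ and $|\Theta|\ge2$;
- $T_a(s,s')$ is the probability of moving from $s$ to $s'$ under action $a$;
- $O(s',a,o)$, the *sensor*, is the probability of then observing $o$;
- $R(s,a)\in[0,1]$ is the reward, which is not observed, and $p_0$ is the initial distribution.

We take $T$, $R$ and $p_0$ to be rational. The sensors form a product of simplices, which carries Lebesgue measure. A real sensor is given to an algorithm by an oracle for rational approximations. A sensor is *positive* if all its entries are.

### 2.2. Values and controllers

Let $V_H(O)$ be the optimal expected average reward over $H$ steps. Let $V^\gamma(O)$ be the optimal $\gamma$-discounted reward, normalized by the factor $1-\gamma$. A *controller* $\sigma$ is a deterministic finite-memory policy. Its *gain* $W(\sigma,O)$ is the limit of its expected average reward.

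We use the following known result [8,19,21]. The optimal long-run average reward $V(O)$ satisfies

$$V(O)=\lim_{H\to\infty}V_H(O)=\sup_\sigma W(\sigma,O).\tag{1}$$

Reachability is the special case of an absorbing goal with reward 1.

A controller induces a finite Markov chain whose graph is the same for all positive sensors. Its gain and its bias vector are therefore computable from the oracle. Its normalized discounted reward differs from its gain by at most $2(1-\gamma)$ times the maximum norm of the bias.

## 3. POMDPIPs

In an interval POMDPIP [15], each entry of $T$ and $O$ is specified by an interval, here with rational endpoints. We say that *the sensor is imprecise* if some positive sensor lies in the interior of all the observation intervals. The transition intervals may be single points. We fix any rational $T$ that they admit.

A policy is E-admissible [17] if it is optimal for one admissible model. We use the following approximate form of optimality.

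**Definition 1.** A controller $\sigma$ and a number $\gamma_0<1$ *$\delta$-solve* $O$ if $W(\sigma,O)\ge V(O)-\delta$ and, for every $\gamma\in[\gamma_0,1)$, the normalized discounted reward of $\sigma$ is at least $V^\gamma(O)-\delta$.

Smaller discount factors can be handled by truncation at one fixed horizon. In [15] the model may change with the history. Our model will be constant, so it is admissible whether or not such changes are allowed.

## 4. Algorithm for solving POMDPIPs

### 4.1. Sharpening the sensor

For a positive sensor $O$ and small $\tau>0$, define the sensor

$$O^\tau:=(1+\tau)O-\tau/|\Theta|.$$

An agent with $O^\tau$ can simulate $O$: with probability $\tau/(1+\tau)$, it replaces its observation by a uniformly random one. Hence $V$ is nondecreasing along every ray that starts at the uniform sensor.

### 4.2. FIND-HINTS procedure

An *edge* of a nonnegative matrix $P$ is a pair $(s,t)$ with $P(s,t)>0$. Edges $(s,t)$ and $(s',t')$ *cross* if $(s,t')$ and $(s',t)$ are also edges. A *split* of $P$ is a pair $(E_+,E_-)$ of sets of edges such that no edge of $E_+$ crosses an edge of $E_-$. Put $L:=(n^2+1)^n$.

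**Definition 2.** A positive sensor is *separating* if the following holds for all actions $a_1,\dots,a_L$ and every split of $T_{a_1}\cdots T_{a_L}$. Some linear combination of the matrices

$$\prod_{i=1}^L T_{a_i}\operatorname{diag}O(\cdot,a_i,o_i),\qquad (o_1,\dots,o_L)\in\Theta^L,\tag{2}$$

is positive on $E_+$ and negative on $E_-$.

The columns of $O(\cdot,a,\cdot)$ and $O^\tau(\cdot,a,\cdot)$ span the same space. Thus every positive sharpening of a separating sensor is separating.

**Lemma 1.** *The separating sensors form an open set of full measure.*

**Proof.** See Appendix A. □

The next definition describes what an agent with $O^\tau$ can learn while it simulates $O$.

**Definition 3.** A *hinted system* with parameters $p,\beta>0$ has finitely many *moves*. A move $a$ is a finite family of nonnegative $n\times n$ matrices $P_{a,o}$ whose sum is stochastic and whose nonzero entries are at least $p$. Each $P=P_{a,o}$ has a set of *hints*, which are matrices $Q$ with $|Q|\le P$ entrywise. This set is closed under multiplication by $[0,1]$, and for every split of $P$ it contains a matrix with

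$$Q\ge\beta P\ \text{ on }E_+,\qquad Q\le0\ \text{ on }E_-.\tag{3}$$

When making a move, the agent selects a hint $Q_o$ for each outcome $o$. It then sees $o$ and a sign $\pm1$, with transition matrix $(P_{a,o}\pm Q_o)/2$.

A separating sensor gives a hinted system as follows. A move is a decision tree of depth $L$, an outcome is a word $o\in\Theta^L$, and $P_{a,o}$ is the matrix (2) for the actions that the tree takes along $o$. An agent with $O^\tau$ runs the tree on simulated observations. At the end it knows both the simulated word $o$ and the true word $o'$, and it draws a sign with a chosen mean $\phi_o(o')\in[-1,1]$.

Every $o'$ is turned into $o$ with positive probability. The resulting hints therefore include a positive multiple of every linear combination of the matrices (2).

The procedure FIND-HINTS$(O,\tau)$ treats each move, outcome and split in turn. It searches for a rational $\phi_o$ whose hint is positive on $E_+$ and negative on $E_-$. These strict inequalities can be verified from the oracle. The procedure halts if $O$ is separating, and returns valid rational values of $p$ and $\beta$.

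### 4.3. CERTIFY procedure

The procedure CERTIFY$(O,\delta)$ runs the following steps in parallel for all rational $\tau>0$ with $O^\tau$ positive, all positive multiples $H$ of $L$, and all controllers $\sigma$.

1. Obtain $p$ and $\beta$ from FIND-HINTS$(O,\tau)$.
2. Compute the integer $N=N(n,p,\beta,\delta/4)$ of Corollary 1 below, and let
$$U:=V_H(O^\tau)+\delta/4+NL/H.$$
3. If $W(\sigma,O)>U-\delta/2$ is verified, halt. Return $\sigma$ and a rational $\gamma_0<1$ such that, for $\gamma\ge\gamma_0$, we have $H(1-\gamma)\le\delta/4$ and the discounted reward of $\sigma$ is within $\delta/4$ of its gain.

For a POMDPIP, we run CERTIFY in parallel on all positive rational sensors within the intervals.

## 5. Theoretical analyses

### 5.1. A residual bound without discounting

A *hinted backup* of vectors $y_{o,\pm}\in\mathbb R^S$ is a vector

$$\tfrac12\sum_o\big[(P_{a,o}+Q_o)y_{o,+}+(P_{a,o}-Q_o)y_{o,-}\big].$$

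A *plain backup* is a vector $\sum_oP_{a,o}y_o$. A *plain tree* is a finite tree of plain backups, and a *hinted tree* is defined likewise.

A *value set* is the downward closure of a nonempty compact convex subset of $[0,1]^S$. We write $K+e$ for the result of adding the scalar $e$ to every coordinate. A value set $K$ is *$\zeta$-stable* if all hinted backups of its vectors lie in $K+\zeta$.

**Theorem 1.** *There is a computable rational $\zeta=\zeta(n,p,\beta,\delta)>0$ with the following property. If $K$ is a $\zeta$-stable value set of a hinted system, then every plain tree with leaves in $K\cap[0,1]^S$ has its root vector in $K+\delta$, whatever its depth.*

**Proof.** See Appendix C. □

**Corollary 1.** *There is a computable $N=N(n,p,\beta,\delta)$ with the following property. If $\alpha$ is the root of a plain tree with leaves in a set $\mathcal Y\subseteq[0,1]^S$, then*

$$p_0\cdot\alpha\le\delta+\sup p_0\cdot y,$$

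*where $y$ ranges over the roots of hinted trees of depth at most $N$ with leaves in $\mathcal Y$.*

**Proof.** Let $K_j$ be the value set generated by the roots of such hinted trees of depth at most $j$. Hinted backups of $K_j$ lie in $K_{j+1}$. If $K_j$ is not $\zeta$-stable, rounding a witness down gives a point of $\zeta\mathbb Z^S\cap[0,1]^S$ in $K_{j+1}\setminus K_j$. Hence some $K_j$ with $j\le N:=\lceil1+1/\zeta\rceil^n$ is $\zeta$-stable. Apply Theorem 1 to it. □

### 5.2. Correctness of the algorithm

**Lemma 2.** *If CERTIFY$(O,\delta)$ halts, its output $\delta$-solves $O$.*

**Proof.** Let $\mathcal Y$ consist of the vectors of expected average reward of the $H$-step decision trees under $O$. Take any deterministic policy for $O$, and divide time into periods of $H$ steps. Its expected average reward in any one period is $p_0\cdot\alpha$, where $\alpha$ is the root of a plain tree with leaves in $\mathcal Y$.

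An agent with $O^\tau$ can execute a hinted tree of depth at most $N$ and then the $H$-step tree at its leaf. If the root vector is $y$, the agent collects at least $H\,p_0\cdot y-NL$ in its first $H$ steps. Thus $p_0\cdot y\le V_H(O^\tau)+NL/H$, and Corollary 1 gives $p_0\cdot\alpha\le U$.

Allowing for one incomplete period, we obtain

$$V_{H'}(O)\le U+H/H'\quad\text{for all }H'.$$

Hence $V(O)\le U$. A normalized discounted reward is the mixture of the $H'$-step averages with weights $(1-\gamma)^2H'\gamma^{H'-1}$. Hence also $V^\gamma(O)\le U+H(1-\gamma)$. Step 3 now gives the claim. □

### 5.3. Termination of the algorithm

By (1), CERTIFY$(O,\delta)$ halts whenever $O$ is separating and

$$V(O^\tau)<V(O)+\delta/4\quad\text{for some rational }\tau>0\text{ with }O^\tau\text{ positive}.\tag{4}$$

**Theorem 2.** *Fix any $S,A,\Theta,T,R,p_0$ with $|\Theta|\ge2$. For almost every sensor $O$ and every rational $\delta>0$, CERTIFY$(O,\delta)$ halts and $\delta$-solves $O$. In particular, $V(O)$ is computable from $O$ almost everywhere.*

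**Proof.** By (1), $V$ is a pointwise limit of continuous functions. The set of positive sensors with $\inf_{\tau>0}V(O^\tau)>V(O)$ is therefore Borel. By monotonicity, it meets each ray from the uniform sensor in a countable set. Integration in polar coordinates shows that it is null. Outside this set, (4) holds for every $\delta$. Lemmas 1 and 2 finish the proof. □

**Theorem 3.** *Given any POMDPIP with an imprecise sensor and any rational $\delta>0$, the algorithm halts. It returns a rational sensor $O$ within the intervals and a pair $(\sigma,\gamma_0)$ that $\delta$-solves $O$.*

**Proof.** By Lemma 1, the interior of the intervals contains a rational separating sensor $O$. For small $\tau$, the sensors $O^\tau$ are admissible and separating. Since $V(O^\tau)$ is monotone and bounded, there are small rationals $\tau_1<\tau_2$ with $V(O^{\tau_2})<V(O^{\tau_1})+\delta/4$. The sensor $O^{\tau_2}$ is a rational sharpening of $O^{\tau_1}$, so $O^{\tau_1}$ satisfies (4). Lemma 2 gives correctness. □

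No algorithm can achieve Theorem 2 for every sensor. With the uniform sensor the agent is blind, and approximation is then undecidable [18].

## 6. Conclusion

We have shown that the undecidability of approximate long-run planning does not survive imprecision in the sensor. This holds for every transition function, even with two observations and a time-invariant model.

Two limitations remain. First, the result concerns computability: the constants in Theorem 1 are far too small for practical use, and the true complexity is not determined here. Second, we have treated positive sensors. Sensors with prescribed zero entries may call for imprecision in the transitions as well.

## Appendix A. Proof of Lemma 1

Openness holds because Definition 2 asks for finitely many strict inequalities. It suffices to prove full measure for one action word and one split. Each diagonal factor in (2) may be replaced by any linear combination of sensor columns, in particular by the identity or by $\operatorname{diag}O(\cdot,a_i,o^1)$ for a fixed observation $o^1$. If $E_+$ or $E_-$ is empty, one of $\pm T_{a_1}\cdots T_{a_L}$ works. Suppose both are nonempty.

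Let $S_i^\pm$ be the set of states visited at time $i$ by positive-probability paths whose endpoints form an edge of $E_\pm$. Then $S_i^+\cap S_i^-=\emptyset$, since exchanging the tails of two paths that meet would show that their edges cross.

Let $D_i^\pm$ be the submatrix of $T_{a_i}$ with rows $S_{i-1}^\pm$ and columns $S_i^\pm$, and put $D_i:=D_i^+\oplus D_i^-$. The entries of (2) on $E_\pm$ are unchanged when each $T_{a_i}$ is replaced by $D_i$.

Cut $D_1\cdots D_L$ into $n^2+1$ pieces of equal length. If a piece has larger rank than the whole, repeat inside that piece. This can happen at most $n-1$ times. We obtain consecutive nonempty pieces $B_0,\dots,B_{n^2}$, each of the same rank as their product. The ranks then agree in each of the two diagonal blocks as well.

Take rational block-diagonal rank factorizations $B_j=X_jY_j$. Each $Y_{j-1}X_j$ is invertible, so successive changes of basis make it the identity. Let $f$ be the sensor column for $o^1$ at the junction of $B_{j-1}$ and $B_j$, and put

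$$F_j:=Y_{j-1}\operatorname{diag}(f)X_j=F_j^+\oplus F_j^-.$$

The resultant of the characteristic polynomials of $F_j^+$ and $F_j^-$ is a polynomial in $f$. It is not identically zero: taking $f=1$ on the plus states and $f=0$ on the minus states gives $F_j^+=I$ and $F_j^-=0$. Thus, for almost every sensor, $F_j^+$ and $F_j^-$ have disjoint spectra for all $j$.

Let $\mathcal A_0$ be the span of $I$, and let $\mathcal A_j:=\mathcal A_{j-1}+\mathcal A_{j-1}F_j$. These spaces have dimension at most $n^2$, so $\mathcal A_j=\mathcal A_{j-1}$ for some $1\le j\le n^2$. This space contains $I$ and is closed under right multiplication by $F_j$. It therefore contains all polynomials in $F_j$. Because the spectra are disjoint, one of these is $I\oplus(-I)$.

Hence a linear combination of insertions of $\operatorname{diag}(f)$ at the junctions turns the full product into $(D_1^+\cdots D_L^+)\oplus(-D_1^-\cdots D_L^-)$. This matrix has the required signs. □

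## Appendix B. Shortening a product of nonnegative matrices

Consider a directed multigraph with at most $d$ vertices. Each arc carries a $d\times d$ *cost matrix* with entries in $[-D,D]\cup\{\infty\}$, where $D\ge1$ is an integer. One index $\dagger$ is distinguished. For a nonempty path $w$, let $|w|$ be its length and $C(w)$ the min-plus product of its matrices.

The *type* of $w$ records its two endpoints, the positions of the finite entries of $C(w)$, and the indices $i$ such that $C(u)(i,\dagger)<\infty$ for some nonempty prefix $u$. With a zero adjoined for non-paths, the types form a finite semigroup $\mathcal S$ whose size is bounded in terms of $d$.

Call $w$ *$(\varepsilon,B)$-scalable* if, for every $\theta\in(0,1]$, there is a path $w'$ of the same type with

$$|w'|\le\theta|w|+B,\qquad C(w')\ge\theta C(w)-\varepsilon\theta|w|-B.$$

**Lemma 3.** *For every rational $\varepsilon>0$, there is a computable $B=B(d,D,\varepsilon)$ such that all paths are $(\varepsilon,B)$-scalable.*

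**Proof.** By Simon's theorem [20], every path has a factorization tree of height at most $9|\mathcal S|$. Its leaves are arcs, and each inner node has either two children or children that all have the same idempotent type.

An arc is $(0,D)$-scalable. A product of $j$ paths that are $(\varepsilon,B)$-scalable is $(\varepsilon,jB)$-scalable. Now let $w$ be a product of $(\varepsilon,B)$-scalable factors of one idempotent type. We show that, for any integer $k\ge1$, it is $(\varepsilon+(4d+2)D/k,\,B')$-scalable with $B'$ computable. Induction on the height, with $k$ large, then proves the lemma.

*Cutting the path.* Group the factors into consecutive groups of $k+2$, possibly with a remainder. In each full group, call a shortest of the $k$ inner factors a *separator*. The separators have total length at most $|w|/k$. They divide $w$ into nonempty *blocks* of at most $3k$ factors. Each block is $(\varepsilon,B_1)$-scalable with $B_1:=3kB$.

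Call a block *long* if it is first, last, or longer than $|w|/k$. Between long blocks, group the other blocks greedily into *runs* of total block length at most $2|w|/k$. A run includes its inner separators. Then $w$ consists of at most $3k+3$ long blocks and runs, joined by outer separators.

*Scaling a run.* For the idempotent type, finiteness of cost is a transitive relation on indices. A *class* $Z$ is a maximal nonempty set of indices between all of which, including from an index to itself, the cost is finite. For a path $u$ of this type, let $c_Z(u)$ be the least cost with both indices in $Z$. For paths $u,x,v$ of this type,

$$c_Z(uv)\ge c_Z(u)+c_Z(v),\qquad c_Z(uxv)\le c_Z(u)+D|x|+c_Z(v).$$

Give each block $y$ of a run $z$ the vector $(|y|,(c_Z(y))_Z)$. By Carathéodory's theorem, $\theta$ times the sum of these vectors is a positive combination of at most $d+1$ of them. For a block with coefficient $x$, take $\lceil x\rceil-1$ copies and one copy scaled by $x-\lceil x\rceil+1$. The concatenation $z'$ satisfies

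$$|z'|\le\theta|z|+(d+1)B_1,$$
$$c_Z(z')\ge\theta c_Z(z)-\theta D\,\mathrm{sep}(z)-\varepsilon\theta|z|-(d+1)B_1,\tag{B.1}$$

where $\mathrm{sep}(z)$ is the total length of the inner separators.

Form $w'$ by replacing every run in this way and scaling every long block and outer separator. It has the right type, and $|w'|\le\theta|w|+B_2$ with $B_2:=(6k+5)(d+1)B_1$.

*Comparing costs.* Take a finite-cost sequence of indices at the boundaries of the pieces of $w'$. Call a run *stationary* if its two boundary indices lie in one class. By transitivity, the nonstationary runs begin at distinct indices, so there are at most $d$ of them.

For each stationary run $z$, replace its boundary indices by a pair in the same class that attains $c_Z(z)$. The adjacent separators still have finite cost. This gives a sequence for $w$ with the same first and last indices.

We compare $\theta$ times its cost with the cost in $w'$. On long blocks we use scalability, and on stationary runs we use (B.1). On any other piece $y$, the excess is at most $2\theta D|y|+D(d+1)B_1$. The blocks of nonstationary runs have total length at most $2d|w|/k$. The total excess is therefore at most $(\varepsilon+(4d+2)D/k)\theta|w|+DB_2$. □

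**Lemma 4.** *There is a computable $N_0(d,\Delta)$ with the following property. Let the arcs carry nonnegative $d\times d$ matrices whose nonzero entries lie in $[1/\Delta,\Delta]$. Let $z_0\in[0,\Delta]^d$, and let $z_t$ be its image after $t$ arcs of a path. Suppose that $z_t(\dagger)\le(3d)^{-t}$ for all $t\ge1$ along some nonempty path. Then some path with the same endpoints has length at most $N_0$ and satisfies $z_t(\dagger)\le1$ for all $t\ge1$.*

**Proof.** Replace each matrix entry $x$ by the cost $-\log(dx)$, and choose $D$ accordingly. Put $e_0:=-\log z_0$, and let $e_t$ be its min-plus image. Since $z_t(\dagger)$ is a sum of $d^t$ terms,

$$z_t(\dagger)\le\exp(-e_t(\dagger))\le d^tz_t(\dagger).$$

The given path thus has $e_t(\dagger)\ge t$, and it suffices to find a short path with $e_t(\dagger)\ge0$.

Suppose first that the finite entries of $e_0$ lie in $[-D_0,D_0]$, where $D_0\ge1$. Put $\varepsilon:=1/(9D)$, take $B$ from Lemma 3, and let $t_0:=\lceil\max(B,D_0)/\varepsilon^2\rceil$. We may assume that the path is longer than $t_0$. Cut it at the times $t_{i+1}:=t_i+\lceil\varepsilon t_i\rceil$, with the last piece possibly shorter. Piece $i$ starts at $t_i$ and has length at most $2\varepsilon t_i$.

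Colour piece $i$ by its initial vertex and by $e_{t_i}/t_i$ rounded down to multiples of $\varepsilon^2$. The finite entries of this vector lie in $[-2D,2D]$, so the number of colours is computably bounded. Let $i_1$ be the last piece with the colour of piece 0. Let $i_{k+1}$ be the last piece with the colour of piece $i_k+1$, and stop at the final piece. The selected pieces have distinct colours.

Put $\tau_1:=t_0$, $\theta_k:=\tau_k/t_{i_k}\le1$ and $\tau_{k+1}:=\theta_kt_{i_k+1}$. The new path consists of the first $t_0$ arcs, followed by the pieces $i_k$ scaled by $\theta_k$. The $k$th scaled piece has length at most $3\varepsilon\tau_k$, and $\tau_{k+1}\le2\tau_k$. The total length therefore has a computable bound $N_1(D_0)$.

We claim that the new cost vector $e'$ at the start of the $k$th piece satisfies

$$e'\ge\theta_ke_{t_{i_k}}-4\varepsilon\tau_k.$$

For $k=1$, the error is at most $\varepsilon^2\tau_1$. Scaling one piece and passing to the next adds at most

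$$\varepsilon(\tau_{k+1}-\tau_k)+B+\varepsilon^2\tau_{k+1}\le4\varepsilon(\tau_{k+1}-\tau_k),$$

because $\tau_{k+1}-\tau_k\ge\varepsilon\tau_k$ and $B\le\varepsilon^2\tau_k$. This proves the claim.

Suppose index $i$ reaches $\dagger$ within the $k$th scaled piece. Types are preserved, so it does so within the original piece too. Hence $e_{t_{i_k}}(i)\ge(1-2\varepsilon D)t_{i_k}$. The new cost of reaching $\dagger$ through $i$ is then at least

$$(1-2\varepsilon D-4\varepsilon-3\varepsilon D)\tau_k\ge0.$$

For general $e_0$, put $D_0:=D$ and $D_{j+1}:=D_j+DN_1(D_j)$. For some $j\le d$, no entry of $e_0$ lies in $(D_j,D_{j+1}]$. Replace the larger entries by $\infty$ and apply the above. Those entries cannot produce a negative cost within $N_1(D_j)$ steps. □

## Appendix C. Proof of Theorem 1

We first use hints to test signs and to estimate slowly changing quantities (Lemmas 5 and 6). We then consider the first node at which a plain tree escapes a suitable enlargement of $K$ (Lemmas 7 and 8). From that node we trace a sequence of rare events that accounts for the escape (Lemma 9). Finally, Lemma 4 shortens the sequence, which yields an improvement of $K$ that contradicts stability.

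We assume $\delta\le1/4$, $p\le1/2$ and $\beta\le1$, and prove the theorem with $4\delta$ in place of $\delta$. Put $\lambda:=\delta2^{-n}/64$. Operations on vectors are coordinatewise, and $y^\pm:=\max(\pm y,0)$.

Fix a plain tree, with vector $\alpha_h$ at node $h$. Following the tree defines a Markov chain on (node, state) pairs, along which $\alpha$ is a martingale. Drawing hints does not change its law. Let $P^{(i)}$ denote expectation $i$ steps ahead.

Stability and convexity give the following rule:

(∗) If a randomized hinted policy makes at most $i$ moves and then *exits* with vectors in $K+e$, its expected exit vector lies in $K+e+i\zeta$.

Below each leaf we append an infinite chain of *dummy* nodes. They carry the leaf's vector, identity matrices, and all diagonal hints with entries in $[-1,1]$. These hints are fictitious. Whenever we use them, the exits at dummy nodes will be dominated by the leaf's vector. The policy can then stop at the leaf instead, so (∗) remains valid.

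### C.1. Tests and estimates

**Lemma 5.** *Let $\chi:=(\lambda p\beta/6)^2/8$ and $q:=e^{-\chi\ell}$. Let vectors $y$ be given at the nodes $\ell$ steps below $h$. There is a hinted policy that follows the tree for $\ell$ steps and then accepts or rejects, such that*

$$E[\mathbf 1_{\rm accept}\,y]\ge(1-q)f^+-qf^-,\qquad f:=P^{(\ell)}(y-\lambda y^-).$$

**Proof.** Extend $f$ to the martingale with final value $y-\lambda y^-$. Consider an arc of the tree with matrix $P$, and let $f'$ be the value at the child.

Put an edge $(s,t)$ in $E_+$ if $f'(t)+f'(t')>0$ for all edges $(s,t')$. Put it in $E_-$ if all these sums are negative. This is a split, since a crossing would give one sum both signs. Let $Q$ satisfy (3), and put $m:=\min(Pf'^+,Pf'^-)$. An edge $(s,t)$ in neither set has $|f'(t)|\le m(s)/p$. Therefore

$$Qf'^+\ge\beta Pf'^+-2m/p,\qquad Qf'^-\le m/p.\tag{C.1}$$

Use the hint $\varrho Q$, where $\varrho:=\lambda p/6$. Accept if the sum of the $\ell$ signs is at least $\varrho\beta\ell/2$.

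Suppose the first $i$ signs sum to $z$. Let $a_i(z)$ be the acceptance probability if the remaining signs were independent with mean $\varrho\beta$. Let $b_i(z)$ be the corresponding probability for mean zero, divided by $1+\lambda$. Both are nondecreasing in $z$, and $a_i-b_i\ge\lambda a_i/2$. At the end, $a_\ell f^+-b_\ell f^-$ equals $\mathbf 1_{\rm accept}\,y$.

Let $a'$ and $b'$ be half the differences of $a_{i+1}$ and $b_{i+1}$ between $z+1$ and $z-1$. Both lie in $[0,a_i]$. By (C.1), the child's contribution to the expectation of $a_{i+1}f'^+-b_{i+1}f'^-$ is at least

$$a_iPf'^+-b_iPf'^--\varrho(2a'+b')m/p.$$

The subtracted error is at most $(a_i-b_i)m$. The contribution is thus at least $a_i(Pf')^+-b_i(Pf')^-$.

The function $t\mapsto a_it^+-b_it^-$ is subadditive. Summing over children shows that $a_if^+-b_if^-$ is a submartingale. Hoeffding's inequality gives $a_0(0)\ge1-q$ and $b_0(0)\le q$. □

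**Lemma 6.** *For $\xi\in(0,1)$ there is a computable $J(\xi)$ with the following property. Let $u$ be a $[0,1]$-valued function of node and state that is a submartingale for $J(\xi)$ steps below $h$. A randomized hinted policy can stop at an independent time in $[1,J(\xi)]$ and announce a number $\hat u$ such that, from every starting state, $\hat u<u\le\hat u+\xi$ with probability at least $1-\xi$.*

**Proof.** Let $k:=\lceil1/\xi\rceil$. Divide time into $k'$ stages, each made of $k$ windows of $\ell$ steps. Choose a stage and an offset $z\in[0,\xi)$ uniformly at random.

In window $i$ of that stage, apply Lemma 5 with $y=1$ where $u>z+(i-1)\xi$ and $y=-1$ elsewhere. At the end of the stage, announce the largest accepted threshold, or $z-\xi$ if there is none. This succeeds if all tests are correct and $u$ lies in the same cell of the grid $z+\xi\mathbb Z$ at all $k+1$ window boundaries.

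Let $\pi$ be the conditional probability of $y=1$ at the start of a window. By Lemma 5, the test errs with probability

$$\pi-E[\mathbf 1_{\rm accept}\,y]\le2\min(\pi,1-\pi)+2e^{-\chi\ell}.$$

Moreover, $\min(\pi,1-\pi)$ is at most the conditional probability that the cell changes in that window.

The squared increments of a $[0,1]$-valued submartingale have total expectation at most 1. By the Cauchy–Schwarz inequality, the expected number of cell changes in the chosen stage is at most $\xi^{-1}\sqrt{k/k'}$. The failure probability is therefore at most $3\xi^{-1}\sqrt{k/k'}+2ke^{-\chi\ell}$. This is below $\xi$ for computable $k'$ and $\ell$. □

### C.2. The first escape

Choose $\nu\in(0,1]$ with $1/\nu$ an integer and $15\nu\log(1/p)\le\chi$. Put

$$k:=n(2/\nu+2)^{n^2},\qquad d:=n+2.$$

Choose a rational $r>0$ with $3k(3kr)^\nu\le1/(12d)$, and put $\rho:=r/4$. These constants depend only on $n,p,\beta,\delta$.

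We use a *gap principle*. Given $m$ numbers, a starting value $t_0>0$ and a positive computable function $F$, put $t_{i+1}:=\min(t_i/2,F(t_i))$. For some $i\le m$, none of the numbers lies in $(F(t_i),t_i]$.

We apply it twice, first to choose $\eta$ and then to choose $\xi$. All later constants are computable from $n,p,\beta,\delta,\eta,\xi$. A quantity is *negligible* if it can be forced below any positive computable function of these six, prescribed in advance.

The candidates for $\xi$ form a finite list computed from $\eta$, and the candidates for $\eta$ form a finite computable list. Taking minima over these lists shows that the numbers below either gap are negligible. So is $\zeta$, which is chosen last and does not depend on $K$. A constant multiple of a negligible quantity is negligible.

For nonempty $B\subseteq S$, let

$$g(B):=\max_{y\in K}\min_{s\in B}y(s)\in[0,1].$$

By the gap principle, choose $\eta\le\delta$ such that every difference $|g(B)-g(B')|$ is either negligible or larger than $2\eta$. Let $\hat g(B)$ be the least value in the cluster of $g(B)$. Distinct values of $\hat g$ differ by more than $2\eta$. Define

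$$\varphi(t):=t+2\delta-64\lambda\sum_B|t-\hat g(B)|,\qquad\psi:=\varphi^{-1}.$$

The function $\varphi$ is concave, with slopes in $[1-\delta,1+\delta]$, and $t+\delta\le\varphi(t)\le t+2\delta$ on $[0,1]$. Hence $\psi$ is convex, has slopes in $[1/2,2]$, and satisfies $t-3\delta\le\psi(t)\le t-\delta/2$ on $[0,1]$.

Call a node $h$ *tame* if $\psi(\min_B\alpha_h)\le\hat g(B)$ for every nonempty $B$. Leaves and dummy nodes are tame, because their vectors lie in $K$.

**Lemma 7.** *If $h$ and all its descendants are tame, then $\psi(\alpha_h)\in K+e$ for a negligible $e$ that does not depend on $h$.*

**Proof.** Apply Lemma 6 to $\alpha$ with precision $\tau$. On announcing $\hat u$ at node $h'$, exit with $\psi(\hat u)\mathbf 1_B$, where $B:=\{s:\alpha_{h'}(s)>\hat u\}$. This vector lies in $K$ by tameness, and is dominated by $\alpha_{h'}$.

The payoff is at least $\psi(\alpha)-2\tau$ on success and at least $\psi(\alpha)-3$ on failure. Jensen's inequality and (∗) give $\psi(\alpha_h)\in K+5\tau+J(\tau)\zeta$. Choose $\tau$ small, and then $\zeta$. □

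If all nodes are tame, Lemma 7 puts the root in $K+4\delta$, as required. Otherwise, pass to a subtree whose root $h_0$ is not tame but whose other nodes are. We derive a contradiction.

Let $B_0$ be an inclusion-minimal set that violates tameness at $h_0$. Put

$$c:=\varphi(\hat g(B_0))\in(0,1),\qquad x_h:=\alpha_h-c,\qquad \mathcal C:=K-\hat g(B_0).$$

Then $x$ is a martingale, $|x|\le1$, and $x_{h_0}>0$ on $B_0$. Rule (∗) also holds for $\mathcal C$, and $y\in\mathcal C$ implies $\max(y,-1)\in\mathcal C$. Call a vector *attainable* if it lies in $\mathcal C+e$ with $e$ negligible. All such errors below are uniform over the nodes.

At every $h\ne h_0$, the following three vectors are attainable:

$$-\mathbf 1_{\{x_h\le-\eta\}},\qquad \eta\mathbf 1_{\{x_h>0\}}-\mathbf 1_{\{x_h\le0\}},\qquad \kappa x_h+32\lambda|x_h|.\tag{C.2}$$

Here $\kappa\in[1/2,2]$ is the mean of the one-sided slopes of $\psi$ at $c$. We call the first two the *neutral* and *high* exits.

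To verify this, note that tameness gives $\hat g(\{x_h>-\eta\})>\hat g(B_0)-2\eta$ and $\hat g(\{x_h>0\})>\hat g(B_0)$, whenever these sets are nonempty. By the gap, the two values are at least $\hat g(B_0)$ and $\hat g(B_0)+2\eta$. Thus the first two vectors lie in $\mathcal C$. The third is at most $\psi(\alpha_h)-\psi(c)$, since the slope of $\psi$ jumps by at least $64\lambda$ at $c$. Lemma 7 makes it attainable. At a leaf, all three are dominated by $\alpha_h-\hat g(B_0)\ge\max(x_h+\delta,-1)$.

By the minimax theorem, there is a distribution $\mu$ on $B_0$ with

$$\mu\cdot y\le g(B_0)-\hat g(B_0)\quad\text{for all }y\in\mathcal C.\tag{C.3}$$

The right-hand side is negligible. Moreover, $\mu\ge\eta/2$ on $B_0$. Indeed, if $B_0\ne\{s\}$, minimality gives $\hat g(B_0\setminus\{s\})>\hat g(B_0)+2\eta$. Then (C.3) gives $2\eta(1-\mu(s))-\mu(s)\le\eta$.

It remains to find an attainable $y$ for which $\mu\cdot y$ exceeds a positive constant.

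### C.3. A bonus for staying positive

For $I\subseteq B\subseteq S$, let $\mathrm{loss}(I,B)$ be the least $e\ge0$ such that some vector in $\mathcal C$ is at least $\eta r/2$ on $I$ and at least $-e$ on $B$. It is $\infty$ if there is no such vector. By the gap principle, choose $\xi\le\eta r/10$ such that each of these numbers is negligible or larger than $4\xi$. Put $J:=J(\xi)$.

Call $s$ *idle* at $h$ if, from $(h,s)$, the probability that $x>0$ at all times $0,\dots,J$ is at least $r$.

**Lemma 8.** *Put $\omega:=\lambda\xi\eta^2r/2$ and $b_h:=\lambda|x_h|+\omega\mathbf 1_{\{\text{idle at }h\}}$. There is $\kappa'\in[1/4,2]$ such that $\kappa'(x_h+4b_h)$ is attainable for every node $h$.*

**Proof.** Put $a:=P^{(J)}|x|\ge|x_h|$ and $B:=\{s:a(s)\le\xi\eta\}$. Let $I$ be the set of idle states in $B$.

Below $h$, let $u$ be the probability that $x>0$ from the current time through time $J$. This is a submartingale, and $u>0$ implies $x>0$. Apply Lemma 6 to $u$. Take the high exit if $\hat u\ge0$, and the neutral exit otherwise. The payoff is at least

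$$\eta\mathbf 1_{\{u>\xi\}}-\mathbf 1_{\{x\le-\eta\}}-2\cdot\mathbf 1_{\rm failure}.$$

From $B$, the event $x\le-\eta$ has probability at most $\xi$. From $I$, the event $u>\xi$ has probability at least $r-\xi$. Since $J\zeta\le\xi$, rule (∗) gives a vector in $\mathcal C$ that is at least $\eta r-5\xi\ge\eta r/2$ on $I$ and at least $-4\xi$ on $B$.

By the gap, $\mathrm{loss}(I,B)$ is negligible. Thus $y_1:=(\eta r/2)\mathbf 1_I-\mathbf 1_{S\setminus B}$ is attainable. Backing up the third vector of (C.2) for $J$ steps shows that $y_2:=\kappa x_h+32\lambda a$ is attainable too.

Put $\vartheta:=8\lambda\xi\eta$ and $\kappa':=(1-\vartheta)\kappa$. Outside $B$ we have $16\lambda a\ge2\vartheta$. Therefore

$$\vartheta y_1+(1-\vartheta)y_2\ge\kappa'x_h+8\lambda a+(\vartheta\eta r/2)\mathbf 1_{\rm idle}\ge\kappa'(x_h+4b_h).\qquad\square$$

### C.4. Tracing the escape

Choose $\ell\ge J$ so large that

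$$\Lambda:=p^{-\nu\ell}\ge10d/(\rho\omega\lambda\eta).$$

Put $\epsilon:=p^\ell$ and $q:=e^{-\chi\ell}$. Then $\epsilon^\nu=1/\Lambda$ and $q\le\Lambda^{-15}$. From now on, a *successor* is $\ell$ steps ahead, $P:=P^{(\ell)}$, and $P_{hh'}$ is the product of the matrices from $h$ to a successor node $h'$. Its nonzero entries are at least $\epsilon$. Define

$$v:=\sum_{i\ge0}\rho^iP^ib=b+\rho Pv,\qquad X:=x+v,\qquad Y:=x+2v\le2.$$

The vector $\kappa'Y_h$ is attainable. To see this, mix the vectors $\kappa'P^i(x+4b)$ with weights $(1-\rho)\rho^i$. The mixture dominates $\kappa'Y_h$, and the added errors $i\ell\zeta$ have negligible mean.

Passing to a successor multiplies $v$ by at most $1/(\rho\epsilon)\le\epsilon^{-2}$. Also $v\ge\epsilon$ at idle states and at states with $x\le-\eta$. Call a (node, state) pair *quiet* if $v<\epsilon^5$ there. A quiet pair is neither of these two kinds, and cannot reach either kind in one or two successor steps. At a dummy node, $X>0$ only at idle states.

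Let $Z:=P\mathbf 1_{\{x\le-\eta\}}$ be the loss from taking the neutral exit at the successor node. Then $Z\le v/(\rho\lambda\eta)\le\Lambda v$, and $Z>0$ implies $v\ge\epsilon^3$. Hence

$$Z\le\Lambda^4v^{1+\nu}.\tag{C.4}$$

Partition the non-dummy successor nodes $h'$ of $h$ into *classes*. The class records the edges of $P_{hh'}$ and, for each edge $(s,t)$, the least integer $i\ge0$ with $v_{h'}(t)\le\Lambda^iv_h(s)$. Since $i\le2/\nu$, there are at most $k/n$ classes.

Let $M$ be the sum of $P_{hh'}$ over one class. For $h',h''$ in that class and any edge $(s,t)$, we have $v_{h''}(t)\le\Lambda v_{h'}(t)+v_h(s)$. Therefore

$$Mv_{h''}\le(\Lambda/\rho+1)v_h\le\Lambda^2v_h.\tag{C.5}$$

**Lemma 9.** *Let $(h,s)$ be quiet, with $X_h(s)>0$. Then $(PX)_h(s)\ge Y_h(s)/3$. Moreover, there are a class with matrix $M$, a node $h'$ in it and a state $t$, such that $X_{h'}(t)>0$ and*

$$Y_h(s)\le3k\min(M(s,t),r)\,Y_{h'}(t).$$

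**Proof.** All successors with $X>0$ are at non-dummy nodes. They fall into at most $k$ (class, state) groups. In each group, select a node that maximizes $Y$.

Suppose $x\ge v$ at $(h,s)$. Then $x>0$, $Y\le3x$ and $PX\ge x$. By optional stopping, $x$ is at most the expectation of its value after $\ell$ steps, restricted to the event that it stays positive throughout. This event has probability below $r$, because $s$ is not idle. Some group contributes at least $x/k$, and its contribution is at most $\min(M(s,t),r)Y_{h'}(t)$.

Otherwise $|x|<v$. Then $Y\le3v$ and $b\le v/2$, so

$$PX\ge v/(2\rho)-v\ge v/r.$$

Some group thus has $M(s,t)Y_{h'}(t)\ge v/(rk)$. Finally, $rM(s,t)\le\min(M(s,t),r)$. □

If $v_{h_0}(s)\ge\epsilon^7$ for some $s\in B_0$, then $\mu\cdot\kappa'Y_{h_0}\ge\eta\epsilon^7/4$, which contradicts (C.3). Hence $v_{h_0}<\epsilon^7$ on $B_0$.

Let $s_0$ maximize $Y_{h_0}$ on $B_0$. Apply Lemma 9 repeatedly to obtain pairs $(h_j,s_j)$ and class matrices $M_j$. Stop at the first index $H$ with $v_{h_H}(s_H)\ge\epsilon^7$. The process stops, because $Y$ at least doubles at each step. All the pairs are quiet, including the last.

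Write $v_j$ and $Z_j$ for the vectors at $h_j$, and put $m_j:=M_j(s_j,s_{j+1})$. Define

$$\Gamma_H:=Y_{h_H}(s_H),\qquad\Gamma_j:=3k\min(m_j,r)\Gamma_{j+1},\qquad u_j:=v_j(v_j+\Gamma_j)^\nu.$$

Then $\Gamma_H\ge\epsilon^7$ and $\Gamma_j\ge Y_{h_j}(s_j)\ge v_j(s_j)$. Together with the choice of $r$, this gives

$$u_j(s_j)\le2\Gamma_j^{1+\nu},\qquad\Gamma_j^{1+\nu}\le\frac{m_j}{12d}\,\Gamma_{j+1}^{1+\nu}.\tag{C.6}$$

By the choice of $s_0$, the bound $u_0\le2\Gamma_0^{1+\nu}$ holds on all of $B_0$. Along an edge of $M_j$, both $v$ and $\Gamma$ grow by a factor of at most $\epsilon^{-2}$. Hence (C.4) and (C.5) give

$$M_ju_{j+1}\le\Lambda^4u_j,\qquad Z_j\le\Lambda^4u_j.\tag{C.7}$$

### C.5. A short improving policy

We construct vectors of the form $G\mathbf 1_s-w$, with $G>0$ and $w\ge0$.

*The initial vector.* At $h_H$, apply Lemma 5 with $y=\kappa'Y$ at non-dummy successor nodes and $y=0$ at dummy ones. Exit with $\kappa'Y$ on acceptance at a non-dummy node, and take the neutral exit otherwise.

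Since $Y-\lambda Y^-\ge X$, Lemma 9 gives $f(s_H)\ge\Gamma_H/12$. Here we use that the dummy successors of this pair have $X\le0$. Also $f^-\le2P|x|\le\Lambda v_H$ everywhere. Thus $G_H\mathbf 1_{s_H}-w_H$ is attainable, where

$$G_H:=\Gamma_H/24,\qquad w_H:=Z_H+q\Lambda v_H.$$

*Operation $j$, for $j<H$.* Let $y=G\mathbf 1_{s_{j+1}}-w$ be any vector of this form in $\mathcal C+e$, with $e\ge0$. At $h_j$, apply Lemma 5 with $y$ on the class of $M_j$ and 0 elsewhere. Exit with $y$ on acceptance within the class, and take the neutral exit otherwise. Here $f\ge GM_j(\cdot,s_{j+1})-2M_jw$. Put

$$G':=m_jG/4,\qquad w':=Z_j+2qM_jw.$$

It follows that $G'\mathbf 1_{s_j}-w'\in\mathcal C+e+\ell\zeta$, provided that

$$(M_jw)(s_j)/G'\le1.\tag{C.8}$$

*The final check.* If the resulting vector is $G\mathbf 1_{s_0}-w$ and

$$4\,\mu\cdot w/(\eta G)\le1,\tag{C.9}$$

then its $\mu$-expectation is at least $\eta G/4$.

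Apply operations $H-1,\dots,0$ formally, to obtain $G_j$ and $w_j$. We show that all the checks hold with exponential room. By (C.6),

$$\Gamma_j^{1+\nu}\le48(3d)^{-(H-j)}G_j.$$

Next, $w_j\le Z_j+q\Lambda^9u_j$. For $j=H$, this follows from $\Gamma_H^\nu\ge\Lambda^{-7}$. For smaller $j$, it follows by induction from (C.7), since $2(\Lambda^4+1)\Lambda^4\le\Lambda^9$.

Quietness gives $(M_jZ_{j+1})(s_j)=0$, and $Z_0=0$ on $B_0$. Consequently,

$$(M_jw_{j+1})(s_j)\le2q\Lambda^{13}\Gamma_j^{1+\nu}\le(3d)^{-(H-j)}G_j,$$
$$\mu\cdot w_0\le2q\Lambda^9\Gamma_0^{1+\nu}\le(\eta/4)(3d)^{-(H+1)}G_0.\tag{C.10}$$

Now form a multigraph on $S$ and one extra vertex. Operation $j$ is an arc from $s_{j+1}$ to $s_j$. The final check is an arc from $s_0$ to the extra vertex.

Consider the vector $(w/G,\,1/G,\,z)\in\mathbb R^d$, whose last coordinate, indexed by $\dagger$, is the left-hand side of the latest check. Initially $z=0$. Each arc acts on this vector by a nonnegative matrix. The nonzero matrix entries lie in $[1/\Delta,\Delta]$, and the initial entries are at most $\Delta$, for a constant $\Delta$ computable from $\epsilon$, $q$ and $\eta$. The inequalities (C.10) are exactly the hypothesis of Lemma 4.

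That lemma gives a sequence of at most $N_0(d,\Delta)$ arcs from $s_H$ to the extra vertex, along which (C.8) and (C.9) always hold. Its operations add an error of at most $N_0\ell\zeta$, which is negligible. They therefore produce an attainable vector $y$ with

$$\mu\cdot y\ge\frac\eta4\cdot\frac{\epsilon^7}{24}\left(\frac\epsilon4\right)^{N_0}.$$

The right-hand side is a positive computable function of $n,p,\beta,\delta,\eta,\xi$. This contradicts (C.3). Hence every node is tame, and Theorem 1 follows. □
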